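# Gross Errors and Expanded Moments in Bayesian Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian analysis of conditional moment models rests on $K$ expanded moments, which are introduced to gain efficiency. We ask what they do when some of the $n$ observations are wrong. The model is smooth and identified, and has a bounded conditional moment of order $\gamma\in(2,3]$. The basis is local (for instance, tensor splines), and $\log^3n\ll K\le n^{(\gamma-2)/(\gamma-1)}/\log^7n$.

In regression-type models with four moments, one sufficiently large error in a response moves the exponentially tilted empirical likelihood posterior by at most $O(\sqrt{K\log n/n})$. With limiting probability at least one half, it also destroys the Bernstein–von Mises property.

The quasi-posterior formed from the *entropy* of the same tilted weights does much better, although it involves no trimming, scale estimate or robustness constant. It stays consistent, and its marginal likelihood separates a correct model from misspecified ones, when a small multiple of $K$ observations are replaced arbitrarily. Under a leverage condition that leaves the size of the errors unrestricted, it satisfies the efficient Bernstein–von Mises theorem when $o(\sqrt{K/\log n})$ observations are replaced. Under the same condition, its mean has Gaussian moderate deviations over an explicit range. Both counts are sharp in order. At the largest $K$, the second is within a logarithmic factor of what any procedure can tolerate.

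## 1 Introduction

Suppose that a parameter $\theta\in\Theta\subset\mathbb R^p$ is defined by the conditional moment (CM) restrictions
$$\mathbf E[\rho(X,\theta)\mid Z]=0. \tag{1.1}$$
Chib, Shin and Simoni (2022), henceforth CSS, convert (1.1) into unconditional moments by multiplying $\rho$ by $K$ spline functions of $Z$. They base the posterior on the exponentially tilted empirical likelihood (ETEL) of Schennach (2005). The purpose of letting $K$ grow is to reach the efficiency bound of Chamberlain (1987). Accordingly, CSS describe the extra moments as superfluous when there is no heteroskedasticity to exploit.

Are they superfluous when the sample contains gross errors? One might expect them to be useless, since every expanded moment is as unbounded as $\rho$. But the moments are also local. The tilting problem can neutralize an outlier by giving up the few moments that involve it, and a few moments out of $K$ carry a vanishing share of the information.

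Whether inference benefits depends on how the tilted weights are turned into a likelihood. The ETEL multiplies the weights, so it charges heavily for a weight near zero. We show that the expansion confines the effect of one gross error on the ETEL posterior, but does not reduce it to the $n^{-1/2}$ scale (Theorem 3.1).

The entropy of the weights, which is the optimal value of the same tilting problem, charges a bounded amount for discarding an observation. For a local basis, $\gamma\in(2,3]$ conditional moments and $K$ in the range given above, the resulting quasi-posterior has the following properties.

- Consistency survives a small multiple of $K$ arbitrary replacements, as does the selection of a correct model over misspecified ones (Theorems 3.2 and 4.1).
- The efficient Bernstein–von Mises (BvM) theorem survives $o(\sqrt{K/\log n})$ replacements of any size, subject to a leverage condition (Theorem 3.3).
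- Under that condition, the error of the posterior mean has the tail exponent of the efficient normal law over an explicit range, even though the data may have polynomial tails (Theorem 5.1).

Theorem 3.4 shows that the two counts cannot be improved in order. It also shows that at the largest $K$ no other procedure improves on the second count by more than logarithms.

Previous work on robust moment estimation modifies the procedure. Ronchetti and Trojani (2001) bound the moment functions, and Kitamura, Otsu and Evdokimov (2013) use a trimmed Hellinger criterion. Rohatgi and Syrgkanis (2022) filter the sample and obtain error $O(\sqrt\epsilon)$ under a constant fraction $\epsilon$ of outliers. Forneron (2023) obtains asymptotic normality under a growing number of polynomially bounded outliers, using a tuned Student-type criterion. These papers concern unconditional moments.

For CM models, the entropy criterion is the exponential tilting criterion of Kitamura and Stutzer (1997), whose estimator Donald, Imbens and Newey (2003) showed to be efficient. Their theory is for uncontaminated samples, as are the BvM theorems of CSS, Walker (2024) and Kankanala (2025). Schennach (2007) studies robustness to misspecification, which is a different question.

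The closest result is that of Minsker and Ndaoud (2021), who develop the median-of-means idea of Nemirovsky and Yudin (1983). They estimate a scalar mean by weighting block averages with inverse powers of block standard deviations. They prove sub-Gaussian bounds with unspecified constants, optimal error rates under outliers independent of the sample, and efficiency without outliers. The trade-off between the number of blocks and the number of outliers already appears there. We show that an existing criterion performs this self-normalization unaided. Our results hold in nonlinear CM models, where overlapping splines leave no independent blocks, and allow the outliers to be chosen after seeing the data. They give the limit law of the whole posterior under contamination, and the exact tail constant.

Section 2 describes the setting. Section 3 contains the prior-posterior analysis, Section 4 treats model comparisons and Section 5 treats heavy tails. Section 6 concludes. Proofs are in the Appendix.

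## 2 Setting and Motivation

Let $W_i=(X_i,Z_i)$, $i\le n$, be i.i.d. from $P$. The function $\rho(x,\cdot)$ takes values in $\mathbb R^d$ and is twice continuously differentiable for every $x$. Its Jacobian is $\rho_\theta$, and $\theta_*$ denotes the solution of (1.1).

The analyst observes $\widetilde W_{1:n}\in\mathcal C_N$, where $\mathcal C_N$ is the set of samples that differ from $W_{1:n}$ in at most $N$ positions. The positions and the new values may depend on the data. Suprema over $\mathcal C_N$ are understood in outer probability.

**Definition 2.1.** Fix a neighborhood $\mathcal U$ of $\theta_*$. A point $x$ is *regular* if for each $\theta\in\mathcal U$ one can write
$$\rho_\theta(x,\theta)=\rho(x,\theta)b'+B,\qquad \|b\|,\|B\|\le n^{1/4}.$$
The set $\mathcal C_N^r$ consists of the samples in $\mathcal C_N$ whose points are all regular.

If $\mathbf E\sup_\theta\|\rho_\theta\|^4<\infty$, the clean points are all regular with probability tending to one.

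**Example 1** (Linear model). Let $\rho=Y-X_1'\theta$, with $X_1$ exogenous or endogenous. A point is regular if $\|X_1\|\le n^{1/4}(1+|Y-X_1'\theta|)$ on $\mathcal U$. This allows arbitrary errors in $Y$ and $Z$. It excludes only extreme leverage points that nearly fit the model.

**Example 2** (Superfluous moments). Let $\rho=Y-\theta$ and $\Theta=[-1,1]$. Let $Z$ be uniform on $[0,1]$ and independent of $Y$, and take as basis the indicators of $K$ equal cells. Every point is regular. Moreover, $K=1$ is already efficient, so nothing in the existing theory recommends a larger $K$.

## 3 Prior-Posterior Analysis

### 3.1 Expanded moment conditions

Let $q^K=(q_k)$ be a nonrandom $K$-vector of functions of $Z\in\mathbb R^{d_z}$, and put $g(W,\theta)=q^K(Z)\otimes\rho(X,\theta)$. Write
$$\beta(\theta)=K\,\mathbf E g(W,\theta),\qquad D(Z)=\mathbf E[\rho_\theta(X,\theta_*)\mid Z],\qquad \Sigma(Z)=\mathbf E[\rho(X,\theta_*)\rho(X,\theta_*)'\mid Z].$$
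The positive constants $c,C,r$ below do not depend on $n$. Subject to this, $P$ may depend on $n$ unless we say that it is fixed.

**Assumption 3.1.** The $q_k$ can be indexed by points of $\mathbb Z^{d_z}$ so that $|q_k|\le1$ and $q_kq_l\equiv0$ whenever $|k-l|_\infty>r$. Moreover, $P(q_k(Z)\ne0)\le C/K$ and $K\,\mathbf E[q^Kq^{K\prime}]\succeq cI$.

This holds for histograms, B-splines and tensor B-splines on quasi-uniform knots, when $Z$ has a density bounded above and below on a cube. Only the span of $q^K$ matters. Global and additive bases are not covered.

**Assumption 3.2.**

(a) $\Theta$ is compact and convex, and the prior $\pi$ has a fixed, continuous, positive density on it. The norms of $\rho$ and its first two derivatives are bounded on $\Theta$ by some $F(X)\ge1$, with $\mathbf E[F^\gamma\mid Z]\le C$ for some $\gamma\in(2,3]$.

(b) $\theta_*$ satisfies (1.1), $\operatorname{dist}(\theta_*,\partial\Theta)\ge c$, and $\Sigma(Z)\succeq cI$.

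(c) $\|\beta(\theta)\|^2\ge cK\|\theta-\theta_*\|^2$ on $\Theta$.

Call the basis *complete* if its span approximates every function in $L^2(P_Z)$ as $K\to\infty$. For fixed $P$ and a complete basis, part (c) holds for large $K$ when $\theta_*$ is the unique solution of (1.1) and $\mathbf E[D'D]$ is nonsingular. Indeed, the functions $\mathbf E[\rho(X,\theta)\mid Z]/\|\theta-\theta_*\|$ then lie in a compact subset of $L^2\setminus\{0\}$, on which the spline projections converge uniformly.

**Assumption 3.3.** With $\kappa=(\gamma-2)/(\gamma-1)$, we have $\log^3n=o(K)$ and $K\le n^\kappa/\log^7n$.

The rule $K=2n^{1/6}$ of CSS satisfies this for large $n$ when $\gamma>11/5$.

### 3.2 Posterior distributions

Let $H_{n,K}$ be the set of $\theta$ for which zero is interior to the convex hull of the $g(\widetilde W_i,\theta)$. Equivalently, $\theta\in H_{n,K}$ when
$$\widetilde\Phi(\lambda)=\sum_ie^{\lambda'g(\widetilde W_i,\theta)}$$
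has a unique minimizer $\widetilde\lambda$. Call the minimum $\widetilde S(\theta)$. The weights $\widehat p_i=e^{\widetilde\lambda'g(\widetilde W_i,\theta)}/\widetilde S$ maximize entropy subject to the expanded moments. The posterior of CSS is
$$\pi^{\rm ETEL}(\theta\mid\widetilde W_{1:n})\propto\pi(\theta)\prod_i\widehat p_i(\theta)\,1\{\theta\in H_{n,K}\}.$$
The *entropy posterior* uses the same weights and the same truncation:
$$\pi^{\rm E}(\theta\mid\widetilde W_{1:n})\propto\pi(\theta)e^{\ell(\theta)},\qquad \ell(\theta)=-n\sum_i\widehat p_i\log(n\widehat p_i)=n\log\frac{\widetilde S(\theta)}n,$$
with $\ell=-\infty$ outside $H_{n,K}$. It is a quasi-posterior in the sense of Chernozhukov and Hong (2003), and it costs the same to evaluate as the ETEL posterior.

**Example 2** (continued). Take $K=1$, append a response $M$, and let $M\to\infty$. Then
$$\widetilde S(\theta)\to\min_{\lambda\le0}\sum_{i\le n}e^{\lambda(Y_i-\theta)},$$
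which equals $n$ for every $\theta\ge\bar Y$. One observation has erased all the evidence against large $\theta$. With $K$ cells, $\widetilde S$ is a sum of $K$ such minima, and only one of them is damaged.

### 3.3 One gross error in the ETEL posterior

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold for a fixed $P$ and a complete basis. Suppose that $\rho=Y-\mu(X_1,\theta)$ is scalar, $\mathbf EF^4<\infty$ and $\|D(Z)\|\ge c$. Append to the sample an independent draw from $P$ whose response is overwritten by $M_n$, where $M_n/(\sqrt{nK}\log n)\to\infty$. Then:*

*(a) for some constant $R$, $\ \pi^{\rm ETEL}\big(\|\theta-\theta_*\|>R\sqrt{K\log n/n}\big)\overset p\to0$;*

*(b) for every $r_n=o(\sqrt{K/n})$,*
$$\liminf_n P\big\{\pi^{\rm ETEL}(\|\theta-\theta_*\|\le r_n)\le e^{-K}\big\}\ge\tfrac12 .$$

The condition on $D$ holds whenever $\mu$ has an intercept. Part (a) requires no upper bound on $M_n$. Part (b) says that, at least about half of the time, the posterior is displaced by an order of $\sqrt K$ or more standard errors. This happens when the clean tilting function is negative at the outlier. The log weight of the outlier is then of order $-M_n\sqrt{K/n}$, and the posterior moves to raise it.

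### 3.4 Asymptotic properties of the entropy posterior

**Theorem 3.2** (Contraction). *Under Assumptions 3.1–3.3 there are constants $\epsilon_0,R>0$ such that the following holds for $N\le\epsilon_0K$ and large $n$. With probability at least $1-1/n$, every sample in $\mathcal C_N$ has a well-defined entropy posterior, and*
$$\pi^{\rm E}\big(\|\theta-\theta_*\|>R\sqrt{K\log n/n}\mid\widetilde W_{1:n}\big)\le n^{-K}.$$

For the next result, evaluate at $\theta_*$ the matrices
$$\Omega=K\,\mathbf E[gg'],\qquad G=K\,\mathbf E[\partial g/\partial\theta'],\qquad a=\Omega^{-1}G.$$
Let $a_k$ be the $d\times p$ blocks of $a$, and put $a(z)=\sum_kq_k(z)a_k$. Define
$$V_K=K(G'\Omega^{-1}G)^{-1},\qquad \Delta_n=-\frac1{\sqrt n}V_K\sum_{i=1}^na(Z_i)'\rho(X_i,\theta_*).$$
The centering $\Delta_n$ is computed from the clean sample and has variance $V_K$.

**Theorem 3.3** (Bernstein–von Mises under contamination). *Under Assumptions 3.1–3.3, if $N=o(\sqrt{K/\log n})$, then*
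$$\sup_{\widetilde W_{1:n}\in\mathcal C^r_N}\ \sup_B\big|\pi^{\rm E}\big(\sqrt n(\theta-\theta_*)\in B\mid\widetilde W_{1:n}\big)-\mathcal N_{\Delta_n,V_K}(B)\big|\overset p\to0. \tag{3.1}$$
*If $P$ is fixed and the basis is complete, then $V_K$ converges to Chamberlain's bound $(\mathbf E[D'\Sigma^{-1}D])^{-1}$.*

In that case the limit is the one that CSS obtain for clean data, so the protection has no first-order cost.

The proof has three steps. First, we expand the criterion for an artificial sample in which large values of $\rho$ are set to zero. This truncation is only a device of the proof. Second, we set to zero the tilting coefficients that touch an outlier. This gives a trial vector at which the outliers are invisible, and hence an $\ell^2$ bound on the change in $\widetilde\lambda$. Third, the first-order conditions are nearly linear away from the outliers, and this turns the $\ell^2$ bound into an $\ell^1$ bound. The conclusion is that an outlier of any size changes the score by at most about $\sqrt{(n/K)\log n}$.

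**Theorem 3.4** (Sharpness). *Consider Example 2, under Assumption 3.3.*

*(a) Replacing $2K$ observations can bring $\pi^{\rm E}$ arbitrarily close to the prior in total variation.*

*(b) Let $Y$ be standard normal and $K\ge n^c$. If $N\ge\epsilon\sqrt{K/\log n}$ for some $\epsilon>0$, then (3.1) fails.*

*(c) Let $N/n^{\kappa/2}\to\infty$. No estimator is $\sqrt n$-consistent uniformly over $\mathcal C_N^r$ and over the distributions that satisfy Assumption 3.2 with suitable fixed constants.*

With $K\asymp n^\kappa/\log^7n$, Theorem 3.3 tolerates $N=o(n^{\kappa/2}/\log^4n)$. By part (c), whose proof is a standard two-point argument, the exponent $\kappa/2$ is the best possible for every $\gamma\in(2,3]$.

## 4 Model Comparisons

Consider $J$ models, which may have different moment functions and different conditioning variables. Each uses $K$ basis functions. Let $m_j=\int\pi_j(\theta)e^{\ell_j(\theta)}d\theta$ be the entropy marginal likelihood of model $j$.

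**Theorem 4.1.** *Let every model satisfy Assumptions 3.1, 3.2(a) and 3.3. Let model 1 satisfy Assumption 3.2(b)–(c), and let $\inf_\theta\|\beta_j(\theta)\|^2\ge cK$ for $j\ge2$. There is $\epsilon_0>0$ such that, for $N\le\epsilon_0K$ and large $n$, with probability at least $1-J/n$,*
$$\log m_1-\max_{j\ge2}\log m_j\ge c'\sqrt{nK\log n}\qquad\text{for every sample in }\mathcal C_N,$$
*where $c'>0$ is a constant.*

For fixed $P$ and complete bases, the condition on $\beta_j$ holds for large $K$ whenever model $j$ is misspecified. The theorem needs neither regular outliers nor the existence of a Kullback–Leibler projection, which can fail under polynomial tails. Unlike the result of CSS, it does not rank misspecified models against each other.

## 5 Heavy Tails

The same mechanism handles large observations that the model itself generates.

**Theorem 5.1.** *Let Assumptions 3.1–3.3 hold. Let $x_n\to\infty$, with*
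$$x_n^2=o(K/\log n),\qquad Kx_n^2\le n^\kappa/\log^7n,\qquad N=o\big(x_n\sqrt{K/\log n}\big).$$
*Suppose that the observed sample lies in $\mathcal C_N^r$ almost surely. Let $\widehat\theta$ be the mean of $\pi^{\rm E}$ or a maximizer of $\ell$, defined arbitrarily when it does not exist. Then, for every $v\ne0$,*
$$\frac1{x_n^2}\log P\Big(\sqrt n\,|v'(\widehat\theta-\theta_*)|>x_n\sqrt{v'V_Kv}\Big)\to-\frac12 .$$

The regularity requirement is automatic when $N=0$ and $\rho_\theta$ is bounded. In Example 2 with symmetric polynomial tails, the sample mean exceeds such a threshold with a probability that is only polynomially small. The superfluous moments make that probability Gaussian on the logarithmic scale.

Otsu (2011) obtains moderate deviations for moment estimators with a fixed number of moments, under exponential moment conditions. For a scalar mean, Catoni (2012) and Lee and Valiant (2022) attain the Gaussian constant with specially designed estimators. Here it is attained by an unmodified criterion, at the efficient variance of a CM model.

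## 6 Conclusion

With a local basis, the number of expanded moments governs robustness as well as efficiency. The ETEL posterior gains only part of this benefit. The entropy posterior withstands of order $K$ outliers for consistency, and $o(\sqrt{K/\log n})$ regular outliers for efficient inference.

The results are asymptotic, and the logarithms in Assumption 3.3 have not been optimized. We claim optimality of the tolerated number of outliers only for $\gamma\le3$.

## Appendix: Proofs

### A.1 Preliminaries

For a sequence $L\ge\log n$, put
$$m=n/K,\qquad\eta=\sqrt{L/m},\qquad\tau=\frac1{\eta\log n},\qquad\bar N=N+L+n\tau^{-\gamma}.$$
The lemmas assume that $n$ is large and that
$$\tau\ge n^{1/4},\qquad\bar N\le K. \tag{A.1}$$
It follows that $n\eta^2=KL=o(m)$.

We take $L=\log n$ everywhere except in the proof of Theorem 5.1. With this choice, Assumption 3.3 gives $\tau\ge n^{1/4}$ and
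$$n\tau^{-\gamma}\sqrt{\log n/K}=n^{1-\gamma/2}K^{(\gamma-1)/2}(\log n)^{(3\gamma+1)/2}\le(\log n)^{4-2\gamma}\to0. \tag{A.2}$$
Hence $\bar N=N+o(\sqrt{K/\log n})$.

Write $t=\theta-\theta_*$ and $h=\sqrt n\,t$. The constants $c,C$ change from line to line. In statements about a ball $\|t\|\le R\eta$, they may depend on $R$.

For a block vector $x=(x_k)$, put $x(z)=\sum_kq_k(z)x_k$. At most $C$ terms of this sum are nonzero. Let $x_A$ be $x$ with the blocks outside $A$ set to zero. Besides the Euclidean norm $\|x\|_2$, we use
$$\|x\|_1=\sum_k\|x_k\|,\qquad\|x\|_\infty=\max_k\|x_k\|,\qquad\|x\|_{(s)}=\max_{|A|\le s}\|x_A\|_2 .$$
A matrix is *banded* if its $(k,l)$ block vanishes for $|k-l|_\infty>r$. The first lemma is a form of the decay estimate of Demko, Moss and Smith (1984).

**Lemma A.1.** *A banded matrix with blocks of norm at most $b$ has operator norm at most $Cb$ in each of these four norms. A symmetric banded matrix $\Xi$ with eigenvalues in $[c,C]$ has an inverse that is bounded in each of them.*

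*Proof.* The norms are monotone in the $\|x_k\|$ and invariant under lattice shifts. So a matrix of bandwidth $jr$ with blocks of norm at most $b$ has operator norm at most $(2jr+1)^{d_z}b$. Apply this to each term of $\Xi^{-1}=C^{-1}\sum_j(I-\Xi/C)^j$. The $j$th term has bandwidth $jr$ and spectral norm at most $(1-c/C)^j$. ∎

The matrix $\Omega$ satisfies the hypothesis of Lemma A.1, so $\|a\|_\infty\le C$. Assumption 3.2(c) gives $\|Gv\|_2^2\ge cK\|v\|^2$, so $cI\preceq V_K\preceq CI$.

Let $F_i=F(X_i)$. Let $F_i^\circ,\rho_i^\circ,g_i^\circ$ be the values of $F,\rho,g$ at the *clean* observation $W_i$, multiplied by $1\{F_i\le\tau\}$. Define
$$\bar g(\theta)=\frac1m\sum_ig_i^\circ(\theta),\qquad\bar g_*=\bar g(\theta_*),\qquad\widehat G=\frac{\partial\bar g(\theta_*)}{\partial\theta'},\qquad\widehat\Omega=\frac1m\sum_ig_i^\circ(\theta_*)g_i^\circ(\theta_*)'.$$
Put $\widehat a=\widehat\Omega^{-1}\widehat G$ and $\Delta^\circ=-n^{-1/2}V_K\,m\,a'\bar g_*$. Thus $\Delta^\circ$ is the truncated version of $\Delta_n$.

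Fix a constant $T$ so large that $\mathbf E[\rho\rho'1\{F\le T\}\mid Z]\succeq cI$ at $\theta_*$. Let $\widehat\Omega_T$ be the part of $\widehat\Omega$ contributed by observations with $F_i\le T$.

We use the Bernstein–Freedman inequality (Freedman, 1975). A sum of martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $C(\sqrt{vy}+by)$ in absolute value with probability at most $2e^{-y}$.

**Lemma A.2.** *On an event $E_n$ of probability at least $1-e^{-L}$:*

*(i) $\#\{i:F_i>\tau\}\le C\bar N$, $\ \sum_i(F_i^\circ)^3\le C\tau^3\bar N$, and $\max_k\sum_i(F_i^\circ)^21\{q_k(Z_i)\ne0\}\le Cm$;*

*(ii) $\sup_\theta\|\bar g(\theta)-\beta(\theta)\|_\infty\le C\eta$, all entries of $\widehat G-G$ and $\widehat\Omega-\Omega$ are at most $1/\log n$ in absolute value, and $\widehat\Omega_T\succeq cI$;*

*(iii) $m\|\bar g_*\|_{(s)}^2\le C(L+s\log n)$ for all $s$;*

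*(iv) $\|\Delta^\circ\|\le C(\sqrt L+\bar N/\sqrt K)$ and $\|m(\widehat a-a)'\bar g_*\|\le C(\sqrt{nL}/\log n+\tau\bar N)$.*

*Proof.* We apply the inequality with $y$ a large multiple of $L$. This permits union bounds over $e^{CL}$ events.

(i) Independent variables in $[0,b]$ have sum at most twice its mean plus $CbL$. Now use $P(F>\tau)\le C\tau^{-\gamma}$, $\mathbf E(F^\circ)^3\le C\tau^{3-\gamma}$ and $\tau^2L\le m$.

(ii) An entry of $\bar g(\theta)$ or $\widehat G$ has variance at most $C/m$, summands at most $\tau/m$, and bias at most $C\tau^{1-\gamma}=o(\eta)$. Its error is therefore at most $C\eta$. A grid of mesh $n^{-2}$ gives uniformity in $\theta$.

An entry of $\widehat\Omega$ has error at most
$$C(\tau^{2-\gamma/2}\eta+\tau^2\eta^2+\tau^{2-\gamma})=o(1/\log n).$$
The same bound applies to $\widehat\Omega_T-\mathbf E\widehat\Omega_T$, and $\mathbf E\widehat\Omega_T\succeq cI$.

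(iii) Let $s_0=\lceil L/\log n\rceil$. The unit vectors with at most $s_0$ nonzero blocks have a $\frac12$-net of size $e^{CL}$. For each such $v$, the variable $v'\bar g_*$ has variance at most $C/m$ and summands at most $C\tau/m$. Thus $\|\bar g_*-\mathbf E\bar g_*\|_{(s_0)}\le C\eta$. For general $s$, split the index set into groups of size $s_0$. The bias is covered because
$$\|\mathbf E\bar g_*\|_\infty\le C\tau^{1-\gamma}\le C\tau\bar N/n\le Cm^{-1/2}.$$

(iv) The first bound follows directly from the inequality and $n\tau^{1-\gamma}\le\tau\bar N\le\sqrt m\,\bar N$.

For the second, clip the entries of $\widehat\Omega$ and $\widehat G$ to within $1/\log n$ of those of $\Omega$ and $G$. Clip the entries of $\bar g_*$ to $[-C\eta,C\eta]$. Denote the results by $\check\Omega,\check G,\check g$, and put
$$\check a=\check\Omega^{-1}\check G,\qquad f=m(\check a-a)'\check g.$$
No clipping occurs under (ii), and we may take $P(\check g\ne\bar g_*)\le n^{-2}$. By Lemma A.1, $\|\check a-a\|_\infty\le C/\log n$ for every sample.

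Replace one observation, and let $\bar F$ be the sum of the old and new values of $F^\circ$. Only boundedly many entries of $\check\Omega,\check G,\check g$ change. Hence $\check a$ changes by at most $C\bar F^2/m$ in $\|\cdot\|_1$, and $\check g$ by at most $C\bar F/m$. So $f$ changes by at most
$$C\eta\bar F^2+C\bar F/\log n\le C\bar F/\log n .$$
The Doob martingale differences of $f$ are therefore at most $C(F_i^\circ+1)/\log n$. The inequality gives $\|f-\mathbf Ef\|\le C\sqrt{nL}/\log n$.

It remains to bound the mean. Undoing the clipping of $\check g$ gives
$$\mathbf Ef=n\,\mathbf E[(\check a-a)(Z_1)'\rho_1^\circ(\theta_*)]+O(1).$$
Replace $\check a$ by its version computed without the first summand. This costs at most $Cn\mathbf E(F^\circ)^3/m\le Cn\tau^{1-\gamma}$. The new version is independent of $W_1$, so (1.1) bounds what remains by $Cn\tau^{1-\gamma}$. ∎

The remaining lemmas are deterministic statements on $E_n$.

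### A.2 The truncated sample

Put $\Phi^\circ(\lambda)=\sum_ie^{\lambda'g_i^\circ(\theta)}$ and $\phi(v)=e^v-1-v$.

**Lemma A.3.** *For $\|t\|\le R\eta$, the function $\Phi^\circ$ has a unique minimizer $\lambda^\circ$. Its minimum $S^\circ$ lies in $[n-CKL,n]$, and $w_i:=e^{\lambda^{\circ\prime}g_i^\circ}\in[\frac12,2]$. Moreover,*
$$\|\lambda^\circ\|_\infty\le C\eta,\qquad\|\lambda^\circ+\Omega^{-1}\bar g_*+at\|_\infty\le C\eta/\log n, \tag{A.3}$$
$$m\|\lambda^\circ\|_{(s)}^2\le C(L+s\log n+sm\|t\|^2), \tag{A.4}$$
$$\big\|\nabla_hS^\circ+V_K^{-1}(h-\Delta^\circ)\big\|\le C\big\{\bar N/\sqrt K+(\sqrt L+\|h\|)/\log n\big\}. \tag{A.5}$$
*If $I\subset\{1,\dots,n\}$ omits at most $CK$ indices and $\|\delta\|_2\le1$, then*
$$\sum_{i\in I}w_i\phi(\delta'g_i^\circ)\ge cm\|\delta\|_2^2. \tag{A.6}$$

*Proof.* Write $m^{-1}\nabla\Phi^\circ(\lambda)=\bar g(\theta)+\Xi(\lambda)\lambda$, where
$$\Xi(\lambda)=\frac1m\sum_i\frac{e^{u_i}-1}{u_i}\,g_i^\circ g_i^{\circ\prime},\qquad u_i=\lambda'g_i^\circ .$$
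On a box $\|\lambda\|_\infty\le R'\eta$ we have $u_i=O(1/\log n)$. By Lemma A.2(i)–(ii), the entries of $\Xi(\lambda)-\Omega$ are then $O(1/\log n)$. So for large $n$, Lemma A.1 bounds $\Xi(\lambda)^{-1}$ by a constant that does not depend on $R'$.

Since $\|\bar g(\theta)\|_\infty\le C\eta$, the map $\lambda\mapsto-\Xi(\lambda)^{-1}\bar g(\theta)$ sends the box into itself when $R'$ is large. Brouwer's theorem gives a fixed point. By strict convexity, it is the unique minimizer.

The fixed-point equation and the expansion $\|\bar g(\theta)-\bar g_*-\widehat Gt\|_\infty\le C\|t\|^2$ give (A.3). Together with Lemma A.2(iii), they give (A.4). Also $S^\circ\ge n+m\lambda^{\circ\prime}\bar g(\theta)\ge n-CKL$.

For (A.5), expand each summand of the first-order condition and use Lemma A.1:
$$m\big\|\lambda^\circ+\widehat\Omega^{-1}(\bar g_*+\widehat Gt)\big\|_1\le C\eta^2\sum_i(F_i^\circ)^3\le C\tau\bar N .$$
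The envelope theorem gives
$$\nabla_\theta S^\circ=\sum_iw_i\,\rho_{\theta,i}^{\circ\prime}\,\lambda^\circ(Z_i)=m\widehat G'\lambda^\circ+O(\tau\bar N).$$
Therefore
$$\nabla_\theta S^\circ=-m\widehat a'\bar g_*-m\widehat G'\widehat\Omega^{-1}\widehat Gt+O(\tau\bar N).$$
Here $m\widehat G'\widehat\Omega^{-1}\widehat G=n\{V_K^{-1}+O(1/\log n)\}$. Apply Lemma A.2(iv) and divide by $\sqrt n$.

For (A.6), keep only the terms with $F_i\le T$. For these, $|\delta'g_i^\circ|\le C\|\delta\|_2\le C$, so $\phi(\delta'g_i^\circ)\ge c(\delta'g_i^\circ)^2$. By the bound on $\widehat\Omega_T$, the squares sum to at least $cm\|\delta\|_2^2$. The omitted indices remove at most $CK\|\delta\|_2^2$, and $K=o(m)$. ∎

### A.3 The effect of outliers

Fix a sample in $\mathcal C_N$. Let $O$ be the set of indices that were replaced or have $F_i>\tau$, and let $I$ be its complement. Let $A$ be the set of $k$ such that $q_k(Z_i)\ne0$ or $q_k(\widetilde Z_i)\ne0$ for some $i\in O$. Then $|O|,|A|\le C\bar N$.

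Write $\widetilde g_i=g(\widetilde W_i,\theta)$. The key observation is that
$$\lambda_A=0\quad\Longrightarrow\quad\lambda'\widetilde g_i=\lambda'g_i^\circ\ \text{ for all }i, \tag{A.7}$$
and both sides vanish when $i\in O$.

**Lemma A.4.** *If $\|t\|\le R\eta$, then $\theta\in H_{n,K}$ and $n-CKL\le\widetilde S\le n$. If the sample is in $\mathcal C_N^r$, then also*
$$\|\nabla_h\widetilde S-\nabla_hS^\circ\|\le C\bar N\big(\sqrt{\log n/K}+\|h\|/K\big).$$

*Proof.* Put $\mathcal E=\bar N+m\|\lambda_A^\circ\|_2^2$. By (A.3), $\mathcal E\le C\bar NL=o(m)$.

*Step 1: an $\ell^2$ bound.* Let $\Phi_I(\lambda)=\sum_{i\in I}e^{\lambda'g_i^\circ}$, so that $\Phi_I\le\widetilde\Phi$. For $\|\delta\|_2\le1$, put $v_i=\delta'g_i^\circ$. Since $\sum_{i\le n}w_iv_i=0$,
$$\Phi_I(\lambda^\circ+\delta)=S^\circ-\sum_Ow_i(1+v_i)+\sum_Iw_i\phi(v_i).$$
By Cauchy–Schwarz, $|\sum_Ow_iv_i|\le C\sqrt{\bar Nm}\,\|\delta\|_2$. With (A.6), this gives
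$$\Phi_I(\lambda^\circ+\delta)\ge S^\circ-C\bar N+cm\|\delta\|_2^2+\tfrac14\sum_I\phi(v_i). \tag{A.8}$$

Let $\lambda^\dagger=\lambda^\circ-\lambda_A^\circ$, which is at distance $o(1)$ from $\lambda^\circ$. By (A.7) and a Taylor expansion at the minimizer $\lambda^\circ$,
$$\widetilde\Phi(\lambda^\dagger)=\Phi^\circ(\lambda^\dagger)\le S^\circ+C\mathcal E .$$
So on the unit sphere around $\lambda^\circ$, the function $\widetilde\Phi$ exceeds $\widetilde\Phi(\lambda^\dagger)$. It is strictly convex, so it has a unique minimizer $\widetilde\lambda$, which lies inside that sphere. Thus $\theta\in H_{n,K}$.

From now on let $\delta=\widetilde\lambda-\lambda^\circ$, $\widetilde u_i=\widetilde\lambda'\widetilde g_i$ and $\widetilde w_i=e^{\widetilde u_i}$. Inequality (A.8) gives $\widetilde S\ge S^\circ-C\bar N\ge n-CKL$. Combined with $\widetilde S\le\widetilde\Phi(\lambda^\dagger)$, it also gives
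$$m\|\delta\|_2^2+\sum_I\phi(v_i)+\sum_O\widetilde w_i\le C\mathcal E. \tag{A.9}$$

Multiply the first-order condition for $\widetilde\lambda$ by $\widetilde\lambda-\lambda^\dagger$. By convexity and (A.8),
$$\sum_O\widetilde w_i\widetilde u_i=\nabla\Phi_I(\widetilde\lambda)'(\lambda^\dagger-\widetilde\lambda)\le\Phi_I(\lambda^\dagger)-\Phi_I(\widetilde\lambda)\le C\mathcal E .$$
Since $ue^u\ge-1$, it follows that
$$\sum_O\widetilde w_i|\widetilde u_i|\le C\mathcal E. \tag{A.10}$$

*Step 2: an $\ell^1$ bound.* By (A.9), at most $C\mathcal E/L\le C\bar N$ blocks have $\|\delta_k\|>\eta$. Let $A'$ consist of $A$ and all indices within distance $r$ of these blocks. Then $|A'|\le C\bar N$.

If $k\notin A'$, every observation at which $q_k$ is nonzero, in either sample, belongs to $I$ and has $|v_i|\le C\eta\tau\le1$. Define
$$\Xi=\frac1m\sum_i\omega_ig_i^\circ g_i^{\circ\prime},\qquad\omega_i=\begin{cases}w_i(e^{v_i}-1)/v_i,&|v_i|\le1,\\1,&|v_i|>1.\end{cases}$$
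Subtracting the first-order conditions for $\widetilde\lambda$ and $\lambda^\circ$ shows that $(\Xi\delta)_k=0$ for $k\notin A'$. The $\omega_i$ are bounded above and below, so Lemma A.1 applies to $\Xi$. Hence
$$\|\delta\|_1\le C\|\Xi\delta\|_1\le C\sqrt{|A'|}\,\|\Xi\delta\|_2\le C\sqrt{\bar N\mathcal E/m}. \tag{A.11}$$

*Step 3: the score.* We have
$$\nabla_\theta\widetilde S=\sum_i\widetilde w_i\,\rho_\theta(\widetilde X_i,\theta)'\widetilde\lambda(\widetilde Z_i),\qquad\|\widetilde\lambda\|_\infty\le C.$$
Compare this with $\nabla_\theta S^\circ$ term by term.

- For $i\in O$, regularity gives $\rho_\theta'\widetilde\lambda(\widetilde Z_i)=b\,\widetilde u_i+B'\widetilde\lambda(\widetilde Z_i)$. By (A.9) and (A.10), these terms total at most $Cn^{1/4}\mathcal E\le C\tau\mathcal E$. The corresponding terms of $\nabla_\theta S^\circ$ total at most $C\bar N$.
- For $i\in I$ with $v_i\le1$, the two terms differ by at most $CF_i(1+\eta F_i)\|\delta(Z_i)\|\le CF_i\|\delta(Z_i)\|$. By Lemma A.2(i), these differences total at most $Cm\|\delta\|_1$.
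- For $i\in I$ with $v_i>1$, each term is at most $C\tau e^{v_i}\le C\tau\phi(v_i)$. By (A.9), these total at most $C\tau\mathcal E$.

Because $\mathcal E\le C\bar NL$ and $\tau\le\sqrt{m/L}$, we have $\tau\mathcal E\le C\sqrt{m\bar N\mathcal E}$. With (A.11), this gives
$$\|\nabla_\theta\widetilde S-\nabla_\theta S^\circ\|\le C\sqrt{m\bar N\mathcal E}.$$
Finally, (A.4) and $L\le\bar N$ give $\mathcal E\le C\bar N(\log n+m\|t\|^2)$. Divide by $\sqrt n$. ∎

**Lemma A.5.** *Suppose that $\|\beta(\theta)\|_\infty\le Cs$ and $\|\beta(\theta)\|_2^2\ge cKs^2$ for some $s>0$. Suppose also that $|A|/K$ is below a sufficiently small constant. Then there is $\lambda$ with $\lambda_A=0$ such that the $v_i=\lambda'g_i^\circ$ satisfy $|v_i|\le\frac12$ and*
$$\ell(\theta)\le\sum_i(v_i+v_i^2)\le-cn\eta s+CKL .$$

*Proof.* Take $\lambda=-\eta\,\beta(\theta)_{A^c}/s$, and note that $\|\beta(\theta)_{A^c}\|_2^2\ge cKs^2/2$. Then $|v_i|\le C\eta\tau\le\frac12$. Lemma A.2(i) gives $\sum_iv_i^2\le CKL$. The first bound in Lemma A.2(ii) gives
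$$\sum_iv_i=m\lambda'\bar g(\theta)\le-cn\eta s+CKL.$$
By (A.7), $\ell\le\widetilde S-n\le\sum_i(e^{v_i}-1)\le\sum_i(v_i+v_i^2)$. ∎

This proof uses only Assumptions 3.1 and 3.2(a). Under Assumption 3.2(b)–(c), its hypothesis holds with $s=\|t\|$.

### A.4 Proofs for the entropy posterior

**Proof of Theorem 3.2.** Suppose that $\bar N/K$ is below a small constant. Lemma A.4 with $R=1$ gives $\ell\ge-C_0KL$ on $\|t\|\le\eta$. That set has prior mass at least $c\eta^p\ge e^{-KL}$.

By Lemma A.5, we can fix $R$ so that $\ell\le-(C_0+2)KL$ for $\|t\|\ge R\eta$. Hence
$$\pi^{\rm E}(\|t\|\ge R\eta)\le e^{-KL}. \tag{A.12}$$
This argument is valid for any $L$ satisfying (A.1). Take $L=\log n$. ∎

**Proof of Theorem 4.1.** Work on the intersection of the events $E_n$ of the $J$ models. For $j\ge2$, only Lemma A.2(i) and the first bound in (ii) are needed.

The preceding proof gives $\log m_1\ge-CKL$. For $j\ge2$, Lemma A.5 with $s=1$ gives $\log m_j\le-cn\eta+CKL$. Finally, $KL=o(n\eta)$ and $n\eta=\sqrt{nK\log n}$. ∎

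**Proof of Theorem 3.3.** On $\|t\|\le R\eta$ we have $\nabla_h\ell=(n/\widetilde S)\nabla_h\widetilde S$ and $n/\widetilde S=1+O(\eta^2)$. By (A.5), Lemma A.4 and Lemma A.2(iv), uniformly over $\mathcal C_N^r$,
$$\big\|\nabla_h\ell+V_K^{-1}(h-\Delta^\circ)\big\|\le C\Big\{\bar N\sqrt{\frac{\log n}K}+\frac{\sqrt L}{\log n}+\Big(\frac{\bar N}K+\frac1{\log n}\Big)\|h\|\Big\}. \tag{A.13}$$
By (A.2), the right side is $o(1)(1+\|h\|)$. Also $\Delta_n=O_p(1)$, and
$$\mathbf E\|\Delta^\circ-\Delta_n\|\le C\sqrt n\,\tau^{1-\gamma}\le C\bar N/\sqrt K\to0.$$
Integrating (A.13) along rays gives
$$\ell(\theta)-\ell(\theta_*)=h'V_K^{-1}\Delta_n-\tfrac12h'V_K^{-1}h+o_p(1)(1+\|h\|^2),$$
uniformly over the ball and over $\mathcal C_N^r$. This provides both local convergence and a Gaussian envelope. Continuity of the prior, dominated convergence and (A.12) then give (3.1).

Finally, $a(\cdot)$ is the projection of $\Sigma^{-1}D$ on the spline space, for the inner product $\mathbf E[f_1'\Sigma f_2]$. Moreover, $V_K^{-1}=\mathbf E[a(Z)'\Sigma(Z)a(Z)]$. For a complete basis, $a(\cdot)\to\Sigma^{-1}D$ in $L^2$, which proves the last claim. ∎

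**Proof of Theorem 5.1.** Write $x=x_n$ and take $L=x^2+\log n\le2x^2\log n$. Then $\tau\ge n^{1/4}$. The calculation in (A.2), with $Kx^2$ in place of $K$, gives
$$\bar N=o\big(x\sqrt{K/\log n}\big)=o(K/\log n).$$
So (A.1), (A.12) and (A.13) hold.

Put $y=h-\Delta^\circ$. By Lemma A.2(iv), $\|\Delta^\circ\|\le C\sqrt L+o(x)$. Thus (A.13) becomes
$$\|\nabla_h\ell+V_K^{-1}y\|\le\epsilon_n(x+\|y\|),\qquad\epsilon_n\to0,$$
on the ball $\|h\|\le R\sqrt{KL}$. This ball contains $\{\|y\|\le1\}$.

A maximizer of $\ell$ exists and is interior to the ball, so it has $\|y\|=o(x)$.

For the posterior mean, integrate the gradient bound from $y=0$. The increment of $\ell$ is at most $-c\|y\|^2+\epsilon_nx\|y\|$, and it is at least $-C-\epsilon_nx$ when $\|y\|\le1$. So within the ball, the posterior density of $y$ is at most $Ce^{-c\|y\|^2/4}$ for $\|y\|\ge C(1+\epsilon_nx)$. With (A.12), the posterior mean of $y$ is $o(x)$.

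In both cases, therefore, $\sqrt n(\widehat\theta-\theta_*)=\Delta^\circ+o(x)$ on $E_n$. Note that $P(E_n^c)\le e^{-x^2}$.

Let $\sigma^2=v'V_Kv$. The variable $v'\Delta^\circ$ has mean $o(x)$ and variance $\sigma^2+o(1)$. It is a sum of i.i.d. terms bounded by $C\tau/\sqrt n=o(1/x)$. Hence
$$x^{-2}\log\mathbf E\exp(sx\,v'\Delta^\circ/\sigma)\to s^2/2\qquad\text{for all real }s .$$
The Gärtner–Ellis theorem gives $x^{-2}\log P(|v'\Delta^\circ|>b\,x\sigma)\to-b^2/2$ for each $b>0$. Let $b$ tend to one from either side. ∎

**Proof of Theorem 3.4.** (a) Put the responses $M$ and $-M$ in every cell. Then $H_{n,K}=\Theta$ for $M>1$. Since $\widetilde S\le n$, we have $\|\widetilde\lambda\|_\infty\le\log n/(M-1)$.

As $M\to\infty$, each remaining term of $\widetilde S$ tends to one. Each inserted pair contributes at least $2e^{-|\widetilde\lambda_k|}$, which tends to 2. So $\ell\to0$ uniformly on $\Theta$.

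(b) We may take $N=\lceil\epsilon\sqrt{K/\log n}\rceil$. With probability tending to one, no clean observation is truncated and every cell has $m(1+o(1))$ points. Then $S^\circ=\sum_kS_k$ is a sum over cells, and $\partial_\theta S_k=-\lambda_k^\circ S_k$.

Given the $Z_i$, the $\bar g_{*,k}$ are independent centered normal variables with variance $(1+o(1))/m$. Each falls below $-\frac12\sqrt{\log K/m}$ with probability at least $K^{-1/4}$. So at least $N$ of them do, with probability tending to one. In those cells, (A.3) and $K\ge n^c$ give $\partial_\theta S_k\le-cm\eta$ for $|h|\le1$.

Overwrite one response by $n$ in each of $N$ such cells. There $\widetilde\lambda_k\le2\log n/n$, so $\partial_\theta\widetilde S_k\ge-2\log n$. Consequently,
$$\partial_h\widetilde S-\partial_hS^\circ\ge cNm\eta/\sqrt n\ge c\epsilon\qquad\text{on }[-1,1].$$
Both minima are $n(1+o(1))$, and $\partial_hS^\circ=O_p(1)$ uniformly on $[-1,1]$.

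It follows that the posterior odds of $h\in[\frac12,1]$ against $h\in[-1,-\frac12]$ exceed their clean value by a factor bounded away from one. The clean posterior satisfies (3.1), so the contaminated one does not.

(c) We may assume that $N=o(n)$. Put $\epsilon=N/(2n)$. Under $P_0$, let $Y$ be standard normal. Under $P_1$, replace $Y$ by $\epsilon^{-1/\gamma}$ with probability $\epsilon$.

Both laws satisfy Assumption 3.2 with fixed constants. Their means differ by $\epsilon^{1-1/\gamma}$, and
$$\sqrt n\,\epsilon^{1-1/\gamma}=\big(N/(2n^{\kappa/2})\big)^{1-1/\gamma}\to\infty .$$
With probability tending to one, a sample from $P_1$ is a contamination in $\mathcal C_N^r$ of the coupled sample from $P_0$. No estimator can be within $O_p(n^{-1/2})$ of both means. ∎

### A.5 Proof of Theorem 3.1

Give the appended observation the index $0$, and write $M=M_n$ and $q_0=q^K(Z_0)$. Since $\mathbf EF^4<\infty$, with probability tending to one none of $W_1,\dots,W_n$ is truncated. Then
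$$\widetilde\Phi(\lambda)=\Phi^\circ(\lambda)+e^{\widetilde\rho_0\lambda(Z_0)},\qquad\widetilde\rho_0=M(1+o_p(1))\ \text{uniformly in }\theta .$$
Because $a(\cdot)\to D/\Sigma$ in $L^2$, we may also assume that $c\le\|a(Z_0)\|\le C$. This implies $\|q_0\|\ge c$.

By (A.3), uniformly on $\|t\|\le R\eta$,
$$\sqrt m\,\lambda^\circ(Z_0)=\xi-\sqrt m\,a(Z_0)t+o_p(1),\qquad\xi=-\frac1{\sqrt m}\sum_{i=1}^nq_0'\Omega^{-1}g(W_i,\theta_*). \tag{A.14}$$
Given $Z_0$, the variable $\xi$ is centered and has variance $q_0'\Omega^{-1}q_0\in[c,C]$. Its Lyapunov ratio is $O(m^{1-\gamma/2})$. Hence $\xi=O_p(1)$, and for every $\epsilon>0$,
$$P(\xi\le-3\epsilon)\ge\tfrac12-C\epsilon-o(1).$$

Let $A=\{k:q_k(Z_0)\ne0\}$. On $\|t\|\le R\eta$, we have $\widetilde\Phi(\lambda^\circ-\lambda_A^\circ)\le S^\circ+CL$. By (A.6), for $\|\delta\|_2\le1$,
$$\Phi^\circ(\lambda^\circ+\delta)\ge S^\circ+cm\|\delta\|_2^2. \tag{A.15}$$
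As in Step 1 of Lemma A.4, it follows that $\theta\in H_{n,K}$ and that $\delta=\widetilde\lambda-\lambda^\circ$ satisfies $\|\delta\|_2\le C\eta$.

Put $\widetilde u_0=\widetilde\rho_0\widetilde\lambda(Z_0)$. Up to a constant, the log ETEL is
$$\Lambda(\theta)=\sum_{i=0}^n\log(n\widehat p_i)=\widetilde u_0+m\widetilde\lambda'\bar g(\theta)-(n+1)\log(\widetilde S/n).$$
Since $S^\circ\le\widetilde S\le n+1$, on the ball we have
$$\Lambda(\theta)=\widetilde u_0+O(KL). \tag{A.16}$$

*Part (a).* For any $\theta\in H_{n,K}$, the moment constraint gives $\widehat p_0\widetilde\rho_0\|q_0\|\le C\tau$. Thus $n\widehat p_0\le n^2/M$.

Take $\lambda$ and the $v_i$ from Lemma A.5 with $s=\|t\|$. Since $\lambda(Z_0)=0$, the constraint gives $\sum_{i\ge1}\widehat p_i(1-v_i)\le1$. The arithmetic–geometric mean inequality then yields
$$\sum_{i\ge1}\log(n\widehat p_i)\le-\sum_{i\ge1}\log(1-v_i)\le\sum_{i\ge1}(v_i+v_i^2).$$
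Therefore
$$\Lambda(\theta)\le-\log M-cn\eta\|t\|+CKL. \tag{A.17}$$

For a lower bound, consider the set $\{t:-a(Z_0)t\ge\eta,\ \|t\|\le C_1\eta\}$. For a suitable constant $C_1$, it has prior mass at least $c\eta^p$. On this set, (A.14) gives $\lambda^\circ(Z_0)\ge\eta/2$. On the other hand, $e^{\widetilde u_0}\le n+1$ gives $\widetilde\lambda(Z_0)\le C\log n/M=o(\eta)$. Hence $\|\delta\|_2\ge c\eta$.

Convexity and (A.15) give $\|\nabla\Phi^\circ(\widetilde\lambda)\|_2\ge cm\|\delta\|_2\ge cm\eta$, which tends to infinity. The first-order condition is
$$\nabla\Phi^\circ(\widetilde\lambda)=-e^{\widetilde u_0}\widetilde\rho_0q_0 .$$
So $\widetilde u_0\ge-\log M$, and (A.16) gives $\Lambda\ge-\log M-CKL$ on this set. Comparison with (A.17) proves (a) for large $R$.

*Part (b).* Work on the event $\xi\le-3\epsilon$. Let $U=\{t:\sqrt m\|t\|\le c\epsilon\}$, with $c$ so small that $\sqrt m\,|a(Z_0)t|\le\epsilon$ on $U$. By (A.14), $\lambda^\circ(Z_0)\le-\epsilon/\sqrt m$ on $U$, outside an event of vanishing probability.

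Since $M/\sqrt m\gg KL$, it follows that $\widetilde\Phi(\lambda^\circ)\le S^\circ+o(1)$. Then (A.15) gives $\sqrt m\|\delta\|_2=o(1)$. By (A.14) and (A.16), uniformly on $U$,
$$\Lambda(\theta)=\frac M{\sqrt m}\big\{\xi-\sqrt m\,a(Z_0)t+o_p(1)\big\}.$$

On $\|t\|\le r_n$, the braces equal $\xi+o_p(1)$. On a subset of $U$ with prior mass at least $c_\epsilon m^{-p/2}$, they exceed $\xi+c\epsilon$. The posterior mass of $\{\|t\|\le r_n\}$ is therefore at most
$$C_\epsilon m^{p/2}\exp\{-c\epsilon M/(2\sqrt m)\}\le e^{-K}$$
for large $n$. Let $\epsilon\downarrow0$. ∎
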